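# A Short Proof for Bregman Projections onto the Simplex

Claude

*Autonomous unpublished manuscript*

***Abstract*— Krichene, Krichene and Bayen showed that, for divergences induced by ω-potentials, bisection computes an ϵ-approximate Bregman projection onto the simplex in $\mathcal O(d\log\frac1\epsilon)$ operations. We prove this theorem without KKT conditions and without an optimal dual variable. Moving mass between two coordinates shows that the $\ell_1$ error of every trial point equals the error in its total mass, and one chain of inequalities then gives both the accuracy and the running time. The argument covers all ω-potentials, including $\omega=0$, and its bound on the number of steps is attained. The same identity gives short proofs for the exact algorithms for exponential potentials.**

## I. Introduction

Each iteration of mirror descent [13], [2] requires a Bregman projection onto the feasible set. When that set is the simplex $\Delta=\{x\in\mathbb R^d_+:\sum_i x_i=1\}$, the KL projection has a closed form, and the Euclidean projection can be found by sorting or pivoting [6], [9], [7]. For the larger family of divergences induced by the ω-potentials of Audibert et al. [1], the main theorem of Krichene, Krichene and Bayen [11, Theorem 1] states that a bisection reaches $\ell_1$ accuracy $\epsilon$ in $\mathcal O(\log\frac1\epsilon)$ steps of cost $\mathcal O(d)$.

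The proof in [11] writes a KKT system with $d+1$ multipliers, eliminates $d$ of them by a case analysis on the support, and traps the last one using a three-part loop invariant. The closest later derivation we know is that of Blondel, Martins and Niculae [3, Proposition 5], [4, Proposition 9], who give a more direct reduction to finding a root in the same interval. Lim and Wright [12] treat the problem as a case of isotonic optimization, and Wang and Carreira-Perpiñán [15] give a simple KKT proof for the Euclidean sorting method. The problem also belongs to separable resource allocation, where searching for a multiplier is classical, see Everett [10] and the survey of Patriksson [14].

These approaches first describe the solution through an optimal dual variable. We instead compare the solution directly with an arbitrary trial point. The tool is old: it is the two-coordinate exchange behind Gibbs' lemma [8], [14]. The resulting identity could also be deduced from the known formula for the solution. Our contribution is to prove it first, which makes that formula and its derivation unnecessary.

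In Section II, we set up the problem and prove the identity. In Section III, we deduce the main theorem; its whole proof consists of Sections II-B and III-A and uses only elementary calculus. In Section IV, we apply the identity to the other two theorems of [11], which concern exact projection.

## II. Bregman projection and an error identity

### A. The projection problem

*Definition 1:* Let $\omega\le0$ and $a\in(-\infty,+\infty]$. An ω-potential is an increasing $C^1$-diffeomorphism $\phi$ from $(-\infty,a)$ onto $(\omega,+\infty)$ for which $\int_0^1\phi^{-1}(u)\,du$ is finite.

The potential induces
$$\psi(x)=\sum_{i=1}^d\int_1^{x_i}\phi^{-1}(u)\,du,\qquad D_\psi(x,y)=\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle .$$
Given $\bar x\in\Delta$ and $\bar g\in\mathbb R^d$, the projection problem is
$$\text{minimize}_{x\in\Delta}\quad D_\psi\big(x,(\nabla\psi)^{-1}(\nabla\psi(\bar x)-\bar g)\big).\tag{1}$$
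Write $z_i=\phi^{-1}(\bar x_i)-\bar g_i$. As in [11], we assume that (1) is well defined, that is, $\bar x_i>\omega$ and $z_i<a$ for all $i$. Up to an additive constant, the objective is
$$F(x)=\psi(x)-\langle z,x\rangle .$$
It is continuous and strictly convex on $\Delta$, so it has a unique minimizer $x^\star$.

For $\nu<a-\max_i z_i$, define the trial point $\tilde x(\nu)$ and its mass $s(\nu)$ by
$$\tilde x_i(\nu)=\phi(z_i+\nu)_+,\qquad s(\nu)=\sum_{i=1}^d\tilde x_i(\nu),$$
where $u_+=\max(u,0)$.

### B. The error of a trial point

*Proposition 1:* For every such $\nu$,
$$\|\tilde x(\nu)-x^\star\|_1=|s(\nu)-1| .$$

*Proof:* The coordinates of $\tilde x(\nu)-x^\star$ sum to $s(\nu)-1$, so it suffices to show that no two have opposite signs. Suppose that $x^\star_i<\tilde x_i(\nu)$ and $x^\star_j>\tilde x_j(\nu)$, and move mass $r$ from coordinate $j$ to coordinate $i$. For all small $r>0$,
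$$0<x_i^\star+r<\phi(z_i+\nu),\qquad x_j^\star-r>\phi(z_j+\nu)_+ .$$
Thus $x^\star+r(e_i-e_j)\in\Delta$ and, because $\phi^{-1}$ is increasing,
$$\frac{d}{dr}F\big(x^\star+r(e_i-e_j)\big)=\underbrace{\phi^{-1}(x_i^\star+r)-z_i}_{<\,\nu}\;-\;\underbrace{\big(\phi^{-1}(x_j^\star-r)-z_j\big)}_{>\,\nu}<0 .$$
Since $F$ is continuous, this contradicts the minimality of $x^\star$. ∎

## III. Approximate projection with ω-potentials

### A. The bisection method

Algorithm 1 is the bisection method of [11, Algorithm 3], unchanged. Arithmetic operations, comparisons, and evaluations of $\phi$ and $\phi^{-1}$ have unit cost.

---
**Algorithm 1** Bisection with input $\bar x,\bar g,\epsilon$.

1. Set $\underline\nu=\phi^{-1}(1/d)-\max_i z_i$ and $\bar\nu=\phi^{-1}(1)-\max_i z_i$
2. **while** $\|\tilde x(\bar\nu)-\tilde x(\underline\nu)\|_1>\epsilon$ **do**
3. &emsp; $\nu\leftarrow(\underline\nu+\bar\nu)/2$
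4. &emsp; **if** $s(\nu)>1$ **then** $\bar\nu\leftarrow\nu$ **else** $\underline\nu\leftarrow\nu$
5. **end while**
6. Return $\tilde x(\bar\nu)$
---

The initial interval has length $w=\phi^{-1}(1)-\phi^{-1}(1/d)$. On this compact interval $z_i+\nu\le\phi^{-1}(1)<a$, so each $\tilde x_i$ is the positive part of a $C^1$ function, and is therefore Lipschitz. Let $L$ be the largest of these $d$ Lipschitz constants.

*Theorem 1:* For every ω-potential and every $\epsilon>0$, Algorithm 1 stops after
$$T\le\Big\lceil\log_2\max\Big(1,\frac{dLw}{\epsilon}\Big)\Big\rceil=\mathcal O\Big(\log\frac1\epsilon\Big)\tag{2}$$
steps, and returns a point within $\ell_1$ distance $\epsilon$ of $x^\star$. A step costs $\mathcal O(d)$, for a total of $\mathcal O(d\log\frac1\epsilon)$.

*Proof:* Initially, the largest coordinate of $\tilde x(\underline\nu)$ is $1/d$ and that of $\tilde x(\bar\nu)$ is $1$. Hence $s(\underline\nu)\le1\le s(\bar\nu)$, and line 4 preserves this. After $t$ steps, Proposition 1 therefore gives
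$$\|\tilde x(\bar\nu)-x^\star\|_1=s(\bar\nu)-1\le s(\bar\nu)-s(\underline\nu)\le\underbrace{\|\tilde x(\bar\nu)-\tilde x(\underline\nu)\|_1}_{\text{tested in line 2}}\le\frac{dLw}{2^t}.$$
The last inequality gives (2), and the rest of the chain bounds the error by $\epsilon$ when the loop stops. A step consists of $\mathcal O(d)$ evaluations and additions. ∎

### B. The constant in the bound

As in [11], the notation $\mathcal O(\log\frac1\epsilon)$ absorbs the additive term $\log_2(dLw)$, which does not depend on $\epsilon$. We check here that the shorter proof loses nothing in this term.

Since $\tilde x_i\le1$ on the initial interval,
$$L\le L_\phi:=\sup\{\phi'(u):0<\phi(u)\le1\}.$$
The proof in [11] bounds the tested quantity by $dL_\phi w2^{-t}$, so (2) is at least as strong as the bound that proof yields. (In the formula for $T$ printed there, the factor $dL_\phi$ belongs in the numerator.) In particular, $T$ is bounded independently of $\bar x$ and $\bar g$ whenever $L_\phi<\infty$, which always holds if $\omega<0$. If $\omega=0$, then $L_\phi$ can be infinite, while (2) remains finite.

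The next two examples show that the remaining dependence on the instance belongs to the algorithm itself.

*Example 1 (The bound is attained):* Let $\phi(u)=u$ for $u\ge0$ and $\phi(u)=e^u-1$ for $u<0$. Take $d\ge2$ and $\epsilon<1$, and choose $\bar g$ so that $z=(\frac12,0,\dots,0)$. The initial interval is $[\frac1d-\frac12,\frac12]$, and $L=1$. The tested quantity starts at $\frac{d+1}2-\frac1d\ge1$. The first midpoint is $\frac1{2d}$, where $s=1$, so $\underline\nu=\frac1{2d}$ from then on. After $t\ge1$ steps the tested quantity is $(d-1)2^{-t}$. Thus $T=\lceil\log_2\frac{d-1}\epsilon\rceil$, which is equality in (2).

*Example 2 (Dependence on the input when $L_\phi=\infty$):* Let $\phi(u)=e^u$ for $u\ge-1$, and prescribe
$$\phi\big(-k+\theta2^{-k^2}\big)=(1+\theta/4)e^{-k},\qquad\theta\in\{-1,0,1\},\quad k=2,3,\dots$$
These values increase strictly with the argument, so they have a $C^1$ interpolant with positive derivative. It satisfies $0<\phi(u)\le e^{u+1}$, and is therefore a $0$-potential.

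Take $d=2$, $\bar x=(1-e^{-k},e^{-k})$, $\bar g=0$ and $\epsilon=e^{-k}/5$. Since $s$ is strictly increasing and $s(0)=1$, we always have $\underline\nu\le0\le\bar\nu$. The second coordinate prevents the loop from stopping until both endpoints are within $2^{-k^2}$ of $0$. As $w=\ln2$, this forces $T>k^2-2$, while $\ln\frac1\epsilon=k+\ln5$. So for this potential no logarithmic bound holds uniformly in $\bar x$.

## IV. Exact projection with exponential potentials

Now let $\phi(u)=e^{u-1}-\delta$ with $\delta\ge0$ (this parameter is called $\epsilon$ in [11]). Then
$$\tilde x_i(\nu)=(y_ie^\nu-\delta)_+,\qquad\text{where } y_i=(\bar x_i+\delta)e^{-\bar g_i}>0 .$$
Both exact algorithms of [11] amount to testing the sign of the strictly increasing function
$$h(v)=v-\delta\sum_{i=1}^d(y_i-v)_+ .$$

*Proposition 2:* Let $\mathcal I=\{i:h(y_i)>0\}$. Then
$$x_i^\star=\Big(\frac{y_i}Z-\delta\Big)_+,\qquad Z=\frac{\sum_{i\in\mathcal I}y_i}{1+\delta|\mathcal I|}.\tag{3}$$

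*Proof:* The continuous function $Z\mapsto Z-\sum_i(y_i-\delta Z)_+$ is negative at $0$ and tends to $+\infty$, so it has a zero $Z>0$. Then $s(-\ln Z)=1$, and $x^\star=\tilde x(-\ln Z)$ by Proposition 1. Also $h(\delta Z)=0$, so $\mathcal I=\{i:y_i>\delta Z\}$. Hence $Z=\sum_{i\in\mathcal I}(y_i-\delta Z)$, which gives (3). ∎

### A. The sorting algorithm

Algorithm 4 of [11] sorts $y_{\sigma(1)}\le\dots\le y_{\sigma(d)}$ and finds the first index $j^\star$ at which
$$c(j)=\big(1+\delta(d-j+1)\big)y_{\sigma(j)}-\delta\sum_{i\ge j}y_{\sigma(i)}$$
is positive. Such an index exists since $c(d)=y_{\sigma(d)}>0$. The algorithm then evaluates (3) with the set $\{\sigma(j^\star),\dots,\sigma(d)\}$.

*Theorem 2:* The sorting algorithm returns $x^\star$ in $\mathcal O(d\log d)$ operations.

*Proof:* We have $c(j)=h(y_{\sigma(j)})$ and $h$ is increasing, so the set used is $\mathcal I$. After the sort, suffix sums give all the $c(j)$ in $\mathcal O(d)$ operations. ∎

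### B. The pivot algorithm

Algorithm 2 is QuickProject [11, Algorithm 5], with one correction. As printed there, line 7 sets $\mathcal J\leftarrow\mathcal J^+$. This keeps the rejected pivot, so the loop cannot end if some index lies outside $\mathcal I$. We discard the pivot together with its ties, compare Condat [7] in the Euclidean case.

---
**Algorithm 2** Pivot method with input $y$.

1. Set $\mathcal J=\{1,\dots,d\}$ and $S=C=0$
2. **while** $\mathcal J\ne\emptyset$ **do**
3. &emsp; Choose $j\in\mathcal J$ uniformly at random
4. &emsp; $\mathcal J^+\leftarrow\{i\in\mathcal J:y_i\ge y_j\}$, $\;S'\leftarrow S+\sum_{i\in\mathcal J^+}y_i$, $\;C'\leftarrow C+|\mathcal J^+|$
5. &emsp; $\gamma\leftarrow(1+\delta C')y_j-\delta S'$
6. &emsp; **if** $\gamma>0$ **then** $(\mathcal J,S,C)\leftarrow(\mathcal J\setminus\mathcal J^+,S',C')$
7. &emsp; **else** $\mathcal J\leftarrow\{i\in\mathcal J:y_i>y_j\}$
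8. **end while**
9. Return $\big((y_i/Z-\delta)_+\big)_i$ with $Z=S/(1+\delta C)$
---

*Theorem 3:* Algorithm 2 returns $x^\star$, using $\mathcal O(d)$ operations in expectation.

*Proof:* Call an index accepted if line 6 removes it, and rejected if line 7 does. Then $C$ counts the accepted indices and $S$ sums their values. Accepted values lie above all those remaining in $\mathcal J$, and rejected values lie below. So $C'$ and $S'$ are the count and sum of all the $y_i\ge y_j$, which gives $\gamma=h(y_j)$. Since $h$ is increasing, accepted indices belong to $\mathcal I$ and rejected ones do not. The output is therefore (3).

A round with $|\mathcal J|=n$ costs $\mathcal O(n)$. If the pivot has rank $m$, with ties ordered by index, at most $\max(m-1,n-m)$ indices remain. The average of this over $m=1,\dots,n$ is at most $3n/4$. The expected sizes of $\mathcal J$ thus sum to at most $d\sum_{t\ge0}(3/4)^t=4d$. ∎

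The correctness argument holds for any choice of pivots. A median of $n$ numbers can be found in worst-case time $\mathcal O(n)$ [5], and a median pivot at least halves $\mathcal J$. This gives the deterministic $\mathcal O(d)$ algorithm asked for in the conclusion of [11]. The device is Brucker's median search [6]; see also [12] for linear-time Bregman projections onto the simplex.

## V. Conclusion

We proved the bisection theorem of [11] from one observation: a trial point lies either entirely above or entirely below the projection, so its $\ell_1$ error can be read from its mass. This replaces the KKT system, the elimination of multipliers and the tracking of the optimal dual variable. Only one loop invariant remains, and it is the condition that the update rule enforces. The proof never differentiates with respect to a vanishing coordinate, so the case $\omega=0$ needs no separate treatment. For exponential potentials, the same observation reduces both exact algorithms to the sign of a single increasing function.
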